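# Community Detection in the Multi-View Stochastic Block Model under Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study community detection from several graphs on the same $n$ nodes when their dependence is known only in part. A family $\mathcal H$ of possibly overlapping groups of views is given, and each group follows a multi-view stochastic block model (MVSBM). Otherwise the graphs may be coupled arbitrarily, even across different node pairs. For logarithmic degrees and any fixed number of communities, one explicit constant $\Delta_{\mathcal H}$ determines the limits of recovery. (i) For every $0<t<\Delta_{\mathcal H}$, a polynomial-time estimator misclassifies fewer than $n^{1-t}$ nodes under all couplings (Theorem 1). (ii) For every $\Delta_{\mathcal H}<t<1$, some coupling forces all estimators to misclassify at least $n^{1-t}$ nodes (Theorem 2). Exact recovery therefore has a sharp threshold at $\Delta_{\mathcal H}=1$. The known Rényi threshold of the MVSBM is the case of a single group. Overlapping groups can guarantee strictly more than their best member, and strictly less than every MVSBM compatible with them. The converse rests on a new completion lemma for product measures with overlapping marginals.

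## I. Introduction

A network is often observed through several graphs on one set of nodes, such as calls, messages and meetings among the same people. The reason to cluster these graphs jointly is that communities which are ambiguous in each graph may be clear in the collection. The gain depends on how the graphs are related. Independent graphs add their information, while copies add nothing.

Zhang, Ma, Zhang, Wang and Li [1] introduced the MVSBM to quantify this gain. The $D$ edge indicators of a node pair are drawn from a joint law $p$ within communities and $q$ across them. For two equal communities, the threshold is $nI(p,q)/\log n=2$, where $I$ is the Rényi divergence of order $1/2$.

This answer needs the joint law of all the views. It also needs different node pairs to be independent, so that an edge in one view can be related only to the same edge in another view. In applications one may have a credible model for each view, or for certain groups of views, without having one for the whole collection. This paper determines what multiple views guarantee in that situation.

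### A. Main contributions

- We determine the minimax misclassification exponent and the exact recovery threshold for every family of specified groups and any fixed number of communities of unequal sizes (Theorems 1 and 2). Both are attained in polynomial time.
- For two symmetric communities, the Rényi divergence is replaced by a minimax divergence $I_{\mathcal H}$, and a suitably weighted composite likelihood attains the threshold (Corollary 1). Under arbitrary dependence only the best view counts. Under $\kappa$-wise independence exactly the $\kappa$ best views count. Overlapping groups give thresholds of a new form (Corollaries 2–4).
- At constant degree, any fixed number of individually uninformative views can be coupled so that they remain jointly uninformative (Theorem 3).
- We prove that a measure whose marginals are exponentially smaller than those of a product measure can be completed to have exactly the product's marginals, however these overlap (Lemma 4). This gives a worst-case form of Sanov's theorem under marginal constraints.

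### B. Related works

Sharp recovery thresholds are known for one graph [2], [3], for labeled graphs [4], [5], and for general interaction spaces [6]. These results, like [1], assume independent node pairs. Sharp results for multilayer models, such as [7], [8], assume conditionally independent layers. The works [9], [10] study estimation under structured forms of dependence. In semirandom models [11] an adversary changes the law of the graph, whereas here every specified law is exact. To our knowledge, no sharp threshold was known for arbitrarily coupled views.

The closest ideas concern marginals that do not overlap. De Oliveira, Ishii and Lin [12] show that using only the best source is optimal in a binary decision problem with unknown correlation. The two-community case of Corollary 2 is a network analogue. Yu and Tan [13] and Yu [14] find worst-case large deviation exponents over couplings of two product measures. With disjoint marginals, leftover mass can always be coupled independently. With overlapping marginals, even consistent leftovers may have no joint law [15]. Inclusion–exclusion resolves this near a law with independent components [16], but that construction does not apply to correlated views.

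Our completion lemma uses Hartz's theorem that finite sums of Fock spaces over finite-dimensional subspaces are closed [17], and his method of passing to irreducible representations. We include a proof of what we need. Our estimator follows the initialize-and-refine scheme of [3], [5]. Composite likelihoods are surveyed in [18].

## II. Preliminaries and Problem Setup

### A. Notations

Write $[n]=\{1,\dots,n\}$ and $\mathcal D=\{0,1\}^D\setminus\{0\}$. A *rate vector* is an element $u\in[0,\infty)^{\mathcal D}$, and $|u|$ is the sum of its entries. Its marginal on $S\subseteq[D]$ is
$$u_S(s)=\sum_{d:\,d_S=s}u(d),\qquad s\in\{0,1\}^S\setminus\{0\}.$$
For data or measures, a superscript $S$ means that only the views in $S$ are retained. For nonnegative vectors, let
$$K(u\|u')=\sum_s\Big(u(s)\log\frac{u(s)}{u'(s)}-u(s)+u'(s)\Big),$$
with the usual conventions at zero. This function is nonnegative, convex, lower semicontinuous and homogeneous of degree one. We write w.h.p. for "with probability tending to one".

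### B. The MVSBM with partially specified dependence

Fix $D\ge1$, $k\ge2$, and positive proportions $\pi_1,\dots,\pi_k$. The label vector $X\in[k]^n$ is uniform among those with prescribed community sizes $\pi_cn+O(1)$. Each pair of nodes $v,w$ has a connection vector $A_{vw}\in\{0,1\}^D$.

In the *reference MVSBM*, these vectors are independent given $X$, and $A_{vw}$ has law $p_{X(v)X(w)}$, where $p_{cj}=p_{jc}$. Let $\mathcal H$ be a family of nonempty subsets of $[D]$, called *groups*, whose union is $[D]$.

**Definition 1.** The class $\mathcal C(\mathcal H)$ consists of all laws of $(X,A)$ under which $(X,A^S)$ has its reference law for every $S\in\mathcal H$.

We speak of *two symmetric communities* when $k=2$, the sizes are equal, and $p_{11}=p_{22}$. This is the setting of [1].

### C. Objectives

Let $\operatorname{err}(\phi)$ be the number of nodes misclassified by an estimator $\phi(A)$, minimized over permutations of the community names. Estimators may be randomized.

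**Definition 2.** Exact recovery is *achievable over $\mathcal C(\mathcal H)$* if some estimator satisfies
$$\sup_{\mathbb P\in\mathcal C(\mathcal H)}\mathbb P(\operatorname{err}(\phi)>0)\to0 .$$

### D. Special cases

*Special Case 1: full specification.* If $\mathcal H=\{[D]\}$, the class contains only the reference MVSBM.

*Special Case 2: arbitrary dependence.* If $\mathcal H$ consists of the singletons, each view is a stochastic block model on the partition $X$, and nothing else is known.

*Special Case 3: limited independence.* Let the reference views be independent, and let $\mathcal H$ consist of all sets of size $\kappa$. The class contains all laws under which the given graphs are $\kappa$-wise independent conditionally on $X$.

*Special Case 4: overlapping groups.* Take two symmetric communities and $D=4$. Regardless of $X$, each pair is an edge of view 1 only, or of view 2 only, with probability $\alpha\log n/n$ each. Otherwise it is an edge of neither. View 3 keeps each edge of view 1 with probability $1-\epsilon$ within communities and $\epsilon$ across them, where $0<\epsilon<1/2$. View 4 is obtained from view 2 in the same way. The groups are $\{1,2,3\}$ and $\{1,2,4\}$. They determine the law of each $A_{vw}$, so the reference is the only MVSBM in the class.

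## III. Main Results and Corollaries

### A. Assumptions

**(A1)** There are fixed rate vectors $a_{cj}$ such that $p_{cj}(d)=(a_{cj}(d)+o(1))\log n/n$ for $d\in\mathcal D$.

We normalize the reference so that **$a_{cj}$ has the largest support among rate vectors with its group marginals**. This does not change the class. Indeed, a vector $a'$ of largest support exists by averaging. Adding $(a'-a_{cj})\log n/(2n)$ to $p_{cj}$, and adjusting the mass at zero, gives for large $n$ a distribution with the same group marginals.

**(A2)** If $a_{cj}(d)=0$, then either $a_{cj,S}(d_S)=0$ for some $S\in\mathcal H$ with $d_S\ne0$, or $d$ has probability zero under every distribution with the group marginals of $p_{cj}$.

Assumption (A2) only restricts degenerate lower-order terms. It is automatic if all rates are positive, if (A1) has no $o(1)$ terms, or if $\mathcal H=\{[D]\}$.

It is also automatic if the group marginals are those of independent views. In that case, a pattern $d$ failing the first alternative has at most one 1 in each group. Mass can then be moved to $d$ from the corresponding unit patterns without changing the marginals, so $a_{cj}(d)>0$. Thus all four special cases satisfy (A2).

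### B. Main results

A *profile* $r=(r_1,\dots,r_k)$ is a tuple of rate vectors. It describes the connections of one node to the $k$ communities. Define
$$J_c(r)=\max_{S\in\mathcal H}\ \sum_{j=1}^k\pi_jK(r_{j,S}\,\|\,a_{cj,S})$$
if $\operatorname{supp}r_j\subseteq\operatorname{supp}a_{cj}$ for all $j$, and $J_c(r)=\infty$ otherwise. The key quantity is
$$\Delta_{\mathcal H}=\min_{c\ne c'}\ \min_r\ \max\{J_c(r),J_{c'}(r)\}.\tag{1}$$
Each $J_c$ is convex, has compact sublevel sets, and is finite at zero. The minimum is therefore finite and attained.

**Theorem 1.** *Assume (A1) and (A2), and let $0<t<\Delta_{\mathcal H}$. There is a polynomial-time estimator $\phi$, depending only on $t$, $\pi$ and the group marginals of the rates, such that*
$$\sup_{\mathbb P\in\mathcal C(\mathcal H)}\mathbb P\big(\operatorname{err}(\phi)\ge n^{1-t}\big)\to0.$$
*In particular, exact recovery is achievable over $\mathcal C(\mathcal H)$ if $\Delta_{\mathcal H}>1$.*

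**Theorem 2.** *Assume (A1), let $\Delta_{\mathcal H}<t<1$, and fix an integer $\ell\ge1$. There is a sequence of laws $\mathbb P\in\mathcal C(\mathcal H)$ such that*
$$\inf_\phi\ \mathbb P\big(\operatorname{err}(\phi)\ge n^{1-t}\big)\to1 .$$
*Under these laws, any $\ell$ connection vectors have exactly their reference joint law given $X$.*

Together, the theorems give the minimax number of errors as $n^{1-\Delta_{\mathcal H}+o(1)}$ when $\Delta_{\mathcal H}<1$, and a sharp threshold for exact recovery at
$$\Delta_{\mathcal H}=1.$$
The estimator in Theorem 2 may know the coupling. The last sentence of the theorem shows that the threshold stays the same if the full laws $p_{cj}$ are also imposed, together with $\ell$-wise independence of the node pairs.

The next result concerns constant degrees and two symmetric communities, labeled $\pm1$. Call an observation *uninformative* if every estimator $\hat X\in\{\pm1\}^n$ based on it has $\mathbb E\langle\hat X,X\rangle^2=o(n^2)$.

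**Theorem 3.** *Let view $i$ have edge probabilities $\alpha_i/n$ within communities and $\beta_i/n$ across them, where $\alpha_i,\beta_i$ are positive constants. Let $\mathcal H$ consist of the singletons. If every view is uninformative, then $A$ is uninformative under some sequence of laws in $\mathcal C(\mathcal H)$.*

By contrast, the union of sufficiently many independent views with common parameters $\alpha\ne\beta$ exceeds the Kesten–Stigum threshold for weak recovery [20], [21].

### C. Corollaries derived from Theorems 1 and 2

For two symmetric communities, write $a=a_{11}$, $b=a_{12}$, and
$$I_S=\sum_s\big(\sqrt{a_S(s)}-\sqrt{b_S(s)}\big)^2 .$$
Group $S$ on its own has its threshold at $I_S=2$.

**Corollary 1 (Two symmetric communities).** *We have $\Delta_{\mathcal H}=I_{\mathcal H}/2$, where*
$$I_{\mathcal H}=\min_r\max_{S\in\mathcal H}\big[K(r_S\|a_S)+K(r_S\|b_S)\big]=\min_r\max_{S\in\mathcal H}\big[I_S+2K\big(r_S\,\|\,\sqrt{a_Sb_S}\big)\big]\tag{2}$$
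*and $r$ ranges over rate vectors supported on $\operatorname{supp}a\cap\operatorname{supp}b$.*

*Suppose that all rates are positive and $I_{\mathcal H}>2$. Then there is a probability vector $(\lambda_S)_{S\in\mathcal H}$ for which maximizing*
$$\sum_{v<w:\ x(v)=x(w)}f(A_{vw}),\qquad f(d)=\sum_{S:\,d_S\ne0}\lambda_S\log\frac{a_S(d_S)}{b_S(d_S)},\tag{3}$$
*over balanced labelings $x$ achieves exact recovery over $\mathcal C(\mathcal H)$.*

The score (3) is the limiting form of a weighted composite log-likelihood. In Special Case 1, the choice $r=\sqrt{ab}$ gives $I_{\mathcal H}=\lim nI(p,q)/\log n$, which is the threshold quantity of [1]. In general, the geometric means $\sqrt{a_Sb_S}$ need not be the marginals of any single vector. This is why groups can reinforce one another under every coupling.

**Corollary 2 (Special Case 2).** *Let $\alpha^i_{cj}$ be the edge rates of view $i$, and let*
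$$C_i(c,c')=\min_{u\in[0,\infty)^k}\ \max_{z\in\{c,c'\}}\sum_j\pi_jK(u_j\|\alpha^i_{zj})$$
*be its Chernoff–Hellinger divergence [3], [5]. Then $\Delta_{\mathcal H}=\min_{c\ne c'}\max_iC_i(c,c')$.*

**Corollary 3 (Special Case 3).** *For two symmetric communities, $I_{\mathcal H}$ is the sum of the $\kappa$ largest of $I_{\{1\}},\dots,I_{\{D\}}$.*

For example, any fixed number of pairwise independent views guarantees only as much as the best two.

**Corollary 4 (Special Case 4).** *With $\tau=2\sqrt{\epsilon(1-\epsilon)}$,*
$$\max_{S\in\mathcal H}I_S=2\alpha(1-\tau)\ <\ I_{\mathcal H}=4\alpha(1-\sqrt\tau)\ <\ I_{[4]}=4\alpha(1-\tau).$$

Hence neither the best group nor the worst compatible MVSBM gives the threshold in general.

## IV. Proof of Theorem 1

Fix $t<t'<\Delta_{\mathcal H}$ and condition on $X$. Each probability estimate below concerns one group at a time, and groups are combined only by union bounds. All estimates are therefore uniform over $\mathcal C(\mathcal H)$.

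The profile $r^y_v$ of a node $v$ relative to a labeling $y$ is given by
$$r^y_{v,j}(d)=\frac{|\{w\ne v:\ y(w)=j,\ A_{vw}=d\}|}{\pi_j\log n}.$$
The sets $\mathcal K_c=\{r:J_c(r)\le t'\}$ are nonempty and compact. They are pairwise disjoint by (1). Choose $\gamma>0$ so that their $\ell_1$ distances are at least $6\gamma$. Call $v$ *typical* if $r_v^X$ is within distance $\gamma$ of $\mathcal K_{X(v)}$.

**Lemma 1.** *Each node is atypical with probability at most $n^{-t'+o(1)}$.*

*Proof.* Let $c=X(v)$. For a group $S$ and a nonzero $s$, let $Z^S(j,s)$ count the nodes $w$ in community $j$ with $A^S_{vw}=s$. Its mean is
$$\bar Z^S(j,s)=(\pi_ja_{cj,S}(s)+o(1))\log n .$$
Within this group the pairs are independent. For every real vector $\theta$,
$$\mathbb Ee^{\langle\theta,Z^S\rangle}\le\exp\sum_{j,s}\bar Z^S(j,s)\big(e^{\theta(j,s)}-1\big).$$
Optimizing over $\theta$ gives $\mathbb P(Z^S=z)\le e^{-K(z\|\bar Z^S)}$. The same bound gives $\mathbb P(|Z^S|>C\log n)\le n^{-t'}$ for a large constant $C$. There are only $(\log n)^{O(1)}$ count vectors with $|z|\le C\log n$. Thus, with probability at least $1-n^{-t'+o(1)}$,
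$$|Z^S|\le C\log n\quad\text{and}\quad K(Z^S\|\bar Z^S)\le t'\log n\qquad\text{for all }S\in\mathcal H.\tag{4}$$
Moreover, patterns covered by the second alternative of (A2) almost surely do not occur.

Profiles satisfying these conditions are bounded, since the groups cover $[D]$. Let $r$ be any limit point of such profiles as $n\to\infty$. Homogeneity and lower semicontinuity give $\sum_j\pi_jK(r_{j,S}\|a_{cj,S})\le t'$ for all $S$. If $a_{cj}(d)=0$, either alternative of (A2) now forces $r_j(d)=0$. Hence $r\in\mathcal K_c$. By compactness, (4) implies that $v$ is typical once $n$ is large. ∎

**Lemma 2.** *A labeling $y^0$ can be computed in polynomial time which w.h.p. differs from $\sigma\circ X$ in $o(n)$ places, for some permutation $\sigma$ that preserves $\pi$ and all the marginals $a_{cj,S}$.*

*Proof.* For each group $S$ and nonzero $s$, let $B^{S,s}$ be the adjacency matrix of the pairs with $A^S_{vw}=s$. Let $\bar B^{S,s}$ have entries $a_{X(v)X(w),S}(s)\log n/n$. Concatenate these matrices horizontally to form $B$ and $\bar B$.

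An adjacency matrix with independent edges of probabilities $O(\log n/n)$ is w.h.p. within $O(\sqrt{\log n})$ of its mean in operator norm [19, Theorem 5.2]. Hence $\|B-\bar B\|=o(\log n)$. Since $\bar B$ has rank at most $k$, the best rank-$k$ approximation $\hat B$ of $B$ satisfies $\|\hat B-\bar B\|_F=o(\log n)$.

The rows of $\bar B$ are constant on each community. If the rows for $c\ne c'$ were equal, the normalization would give $a_{cj}$ and $a_{c'j}$ equal supports. The profile $(a_{cj})_j$ would then give $\Delta_{\mathcal H}=0$. So rows of different communities are at distance $\Omega(\log n/\sqrt n)$.

Try all $k$-tuples of rows of $\hat B$ as centers, and keep the tuple with the least $k$-means cost. Taking the most accurate row of each community shows that this cost is at most $4\|\hat B-\bar B\|_F^2$. Therefore all but $o(n)$ nodes are assigned to a center within one third of the minimum separation from their row of $\bar B$. Since there are only $k$ centers, the clusters agree with the communities up to $o(n)$ nodes.

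The cluster proportions and the normalized block averages of the $B^{S,s}$ now converge to $\pi$ and the $a_{cj,S}(s)$, up to naming. Choose the naming that best matches these known values. There are finitely many namings, so the resulting permutation $\sigma$ preserves the values exactly for large $n$. ∎

By the normalization, $\sigma$ also preserves supports. It therefore permutes the sets $\mathcal K_c$ isometrically and preserves typicality. We may assume that it is the identity.

**Lemma 3.** *For every $\theta>0$ there is $\eta>0$ such that, w.h.p., every set of $s\le\eta n$ nodes contains at most $\theta s\log n$ pairs with $A_{vw}\ne0$.*

*Proof.* Each view has independent edges of probability at most $C\log n/n$. The probability that a given $s$-set contains more than $\theta s\log n/D$ edges of that view is at most $(eCD\eta/\theta)^{\theta s\log n/D}$. This is at most $n^{-3s}$ for small $\eta$. Sum over the $D$ views, the at most $n^s$ sets, and $s\ge1$. ∎

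**The estimator.** Start from $y^0$ and perform $\lceil\log_2n\rceil+1$ rounds. In each round, given the current labeling $y$, assign to every node $v$ the label $c$ for which $\mathcal K_c$ is nearest to $r^y_v$. Distances are needed only to accuracy $\gamma/2$, so fixed finite nets of the sets $\mathcal K_c$ suffice.

Let $Z$ be the number of atypical nodes. By Lemma 1 and Markov's inequality, $Z\le n^{1-t}/3$ w.h.p. Apply Lemma 3 with $\theta=\gamma\min_j\pi_j/16$.

Let $F$ be the set of errors before a round, and suppose $|F|\le\eta n/2$. A typical node $v$ can receive a wrong label only if $\|r_v^y-r_v^X\|_1>\gamma$. This requires more than $8\theta\log n$ nodes $w\in F$ with $A_{vw}\ne0$.

There are at most $|F|/2$ such nodes $v$. Otherwise $F$, together with $\lceil|F|/2\rceil$ of them, would be a set of at most $2|F|$ nodes containing more than $2\theta|F|\log n$ nonzero pairs. That contradicts Lemma 3.

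The new error set thus has size at most $Z+|F|/2$. The condition $|F|\le\eta n/2$ holds initially and persists. After the last round, $|F|<2Z+1$, so $|F|\le2Z<n^{1-t}$. This proves Theorem 1. ∎

*Remark.* If all rates are positive, the estimator needs to know only $k$ and $\mathcal H$. Use the parameter estimates from Lemma 2, and relabel by minimizing the plug-in version of $J_c$. These functions converge uniformly on compact sets. For small $\gamma$, we have $J_c<\Delta_{\mathcal H}\le J_{c'}$ on the closed $2\gamma$-neighborhood of $\mathcal K_c$ for every $c'\ne c$, so the same proof applies.

## V. Proof of Theorem 2

We construct a law under which many nodes of two communities have exactly the same connection distribution. The difficulty is to preserve every group marginal exactly. This is handled by the following lemma, which is proved in Section VII.

**Lemma 4 (Completion).** *Fix distributions $P_1,\dots,P_k$ on $\{0,1\}^D$, a number $\varepsilon>0$ and an integer $\ell\ge1$. The following holds for all sufficiently large $N$. Let $Q=P_{j_1}\times\dots\times P_{j_N}$, and let $\nu\ll Q$ be a nonnegative measure with*
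$$\nu^S\le e^{-\varepsilon N}Q^S\qquad\text{for all }S\in\mathcal H.$$
*Then there is a probability measure $\mu\ge\nu$ with $\mu^S=Q^S$ for all $S\in\mathcal H$. It can be chosen to agree with $Q$ on every $\ell$ of the $N$ coordinates.*

For example, take $\nu$ to be a multiple of the uniform law on a type class. The lemma shows that, among all laws with the group marginals of $P^N$, the largest probability of a type $R\ll P$ is
$$\exp\Big(-N\max_{S\in\mathcal H}D_{\rm KL}(R^S\|P^S)+o(N)\Big).$$
The matching upper bound follows by looking at one group at a time.

Let $c\ne c'$ and $r$ attain (1). Choose $\varepsilon>0$ with $\Delta_{\mathcal H}+5\varepsilon<t$.

*1) A decomposition of the reference.* Independently of $X$ and of each other, declare pairs *marked* with probability $L\log n/n$, *free* with probability $\varepsilon\log n/n$, and *empty* otherwise.

An empty pair has $A_{vw}=0$. Marked and free pairs between communities $z$ and $j$ have the respective laws
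$$P_{zj}(d)=\frac{(1-\delta)a_{zj}(d)}{L},\qquad P'_{zj}(d)=\frac1\varepsilon\Big(\frac{n\,p_{zj}(d)}{\log n}-(1-\delta)a_{zj}(d)\Big),\qquad d\in\mathcal D,$$
with the remaining mass at zero. For small $\delta>0$, large $L$ and large $n$, these are probability distributions. This procedure generates the reference MVSBM exactly.

Let $R_j$ be the distribution with $R_j(d)=r_j(d)/L$ for $d\in\mathcal D$. For $z\in\{c,c'\}$,
$$L\,D_{\rm KL}(R_j^S\|P_{zj}^S)\to K\big(r_{j,S}\|(1-\delta)a_{zj,S}\big)\qquad\text{as }L\to\infty.$$
We may therefore fix $\delta$ and $L$ so that
$$L\sum_j\pi_jD_{\rm KL}(R_j^S\|P^S_{zj})\le\Delta_{\mathcal H}+\varepsilon\qquad\text{for all }S\in\mathcal H,\ z\in\{c,c'\}.\tag{5}$$

*2) A component common to both labels.* Let $U$ consist of the first $\lfloor n/\log^2n\rfloor$ nodes. For $v\in U$, let $N_j$ count the marked pairs joining $v$ to nodes of community $j$ outside $U$. Call these $N=\sum_jN_j$ pairs the *row* of $v$. Distinct rows are disjoint. Call $v$ *regular* if
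$$|N_j-\pi_jL\log n|\le(\log n)^{2/3}\qquad\text{for all }j.$$
If $X(v)=z$, the reference law of the row is $Q_z=\prod_jP_{zj}^{N_j}$.

For regular $v$, let $\omega$ be the uniform law on assignments to the row in which, for every $j$ and $d\in\mathcal D$, exactly $\lfloor\pi_jr_j(d)\log n\rfloor$ pairs to community $j$ carry $d$. This law does not depend on $X(v)$. The support conditions on $r$ give $\omega\ll Q_z$ for both $z=c$ and $z=c'$.

The marginal $\omega^S$ is uniform on a product of type classes, on which $Q_z^S$ is constant. By the method of types and (5), that set has $Q^S_z$-probability at least $n^{-\Delta_{\mathcal H}-\varepsilon-o(1)}$. Set $\beta=n^{-\Delta_{\mathcal H}-3\varepsilon}$. For large $n$ we have $N\le2L\log n$, and so
$$\beta\omega^S\le n^{-\varepsilon}Q_z^S\le e^{-\varepsilon N/(2L)}Q^S_z .$$
Lemma 4 provides probability measures
$$\mu_z=\beta\omega+(1-\beta)\mu_z^\circ,\qquad z\in\{c,c'\},$$
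where $\mu^\circ_z$ is also a probability measure. Each $\mu_z$ has the group marginals and the $\ell$-coordinate marginals of $Q_z$.

*3) The coupling.* Flag each node of $U$ independently with probability $\beta$. For every regular $v\in U$ with $X(v)\in\{c,c'\}$, draw its row from $\omega$ if it is flagged, and from $\mu^\circ_{X(v)}$ otherwise. Draw all other pairs as in Step 1. All these draws are conditionally independent.

Given $X$ and the kinds of all pairs, we have only replaced independent blocks of law $Q_z$ by independent blocks of law $\mu_z$. The resulting law $\mathbb P$ therefore belongs to $\mathcal C(\mathcal H)$ and has the required $\ell$-pair marginals.

*4) Counting ambiguous nodes.* Call $v\in U$ *masked* if all of the following hold:

- $X(v)\in\{c,c'\}$, and $v$ is regular and flagged;
- every pair joining $v$ to another node of $U$ is empty;
- no pair joining $v$ to a node outside $U$ is free.

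The expected number of nonempty pairs inside $U$ is $O(|U|/\log n)$. Hence, w.h.p., $\Omega(|U|)$ nodes of each of the labels $c,c'$ satisfy the second condition.

Given $X$ and the kinds of the pairs inside $U$, these nodes are masked independently. Each is flagged with probability $\beta$ and satisfies the third condition with probability $n^{-\varepsilon+o(1)}$. Conditionally on this, it is regular with probability $1-o(1)$, by Chebyshev's inequality. Thus, w.h.p., the set $W$ of masked nodes contains at least $M=n^{1-\Delta_{\mathcal H}-5\varepsilon}$ nodes of each of the two labels.

Now reveal $A$, all kinds and flags, the set $W$, and all labels outside $W$. Permuting the labels within $W$ changes neither $W$ nor the probability of the outcome. Indeed, every pair touching $W$ is either empty or belongs to a row drawn from $\omega$.

The labels on $W$ are therefore conditionally uniform over at least $2^M$ arrangements. For any output of the estimator, at most $k!\,(kn+1)^{n^{1-t}}$ arrangements give fewer than $n^{1-t}$ errors. Since $\Delta_{\mathcal H}+5\varepsilon<t$, this number is $o(2^M)$. This proves Theorem 2. ∎

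## VI. Proof of Theorem 3

Fix an integer $M\ge2$. We arrange for $M$ almost orthogonal labelings to be equally plausible for all views at once.

Call an $M\times n$ sign array *standard* if each of the $2^M$ possible columns occurs $\lfloor n/2^M\rfloor$ times, except that the two constant columns also share the remainder equally. The rows of such an array are balanced and have pairwise inner products $O(1)$.

*1) One view.* Draw $(Y^1,G)$ from the model of one view, and draw $Y^2,\dots,Y^M$ independently from the posterior given $G$. Put $C_{vw}=\mathbb E[Y^1(v)Y^1(w)\mid G]$. Since $Y^2$ is an estimator of $Y^1$,
$$\mathbb E\sum_{v,w}C_{vw}^2=\mathbb E\langle Y^1,Y^2\rangle^2=o(n^2).$$
Let $\mathcal N$ be the set of non-isolated nodes. For every nonempty $I\subseteq[M]$,
$$\mathbb E\Big(\sum_{v\in\mathcal N}\prod_{l\in I}Y^l(v)\Big)^2\le\mathbb E\sum_{v,w}|C_{vw}|^{|I|}=o(n^2).$$
By Fourier inversion, each column occurs $2^{-M}|\mathcal N|+o(n)$ times in $\mathcal N$, w.h.p. A positive fraction of the nodes are isolated, w.h.p. Hence the event $\mathcal E$ that all these counts are at most $\lfloor n/2^M\rfloor$ has probability $1-o(1)$.

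On $\mathcal E$, replace the columns at the isolated nodes by those needed to make the array standard, in uniformly random order. This preserves the law of $(Y^1,G)$. Indeed, given $G$ and the columns on $\mathcal N$, the first row is uniform among its balanced completions both before and after the replacement.

The construction is symmetric in the rows and in the nodes. In particular, given $\mathcal E$, the array is uniform among standard arrays. Also, $Y^1$ is uniform given either $\mathcal E$ or its complement.

*2) All views.* Draw one uniform standard array, and let $X$ be its first row. Treat the views independently as follows. With the probability of its event $\mathcal E$, draw the view from its conditional law given $\mathcal E$ and this array. Otherwise draw it from its conditional law given $\mathcal E^c$ and $Y^1=X$. The resulting law lies in $\mathcal C(\mathcal H)$.

With probability $1-o(1)$, all views use the first option. Conditionally on this, the joint law of the graphs and the array is invariant under permutations of the rows. For every sign vector $x$, near-orthogonality gives $\sum_l\langle x,Y^l\rangle^2\le n^2+O(n)$. Hence
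$$\sup_{\hat X}\ \mathbb E\langle\hat X,X\rangle^2\le\big(1/M+o(1)\big)n^2 .$$
Letting $M$ tend to infinity sufficiently slowly proves the theorem. ∎

## VII. Proof of Corollaries and Lemma 4

### A. Proof of the corollaries

*1) Proof of Corollary 1.* Here $J_2(r_1,r_2)=J_1(r_2,r_1)$. The function $\max\{J_1,J_2\}$ is convex and symmetric, so it has a minimizer with $r_1=r_2$. This gives the first expression in (2). The second follows by expanding $K$.

Suppose now that all rates are positive. By the minimax theorem, there is a probability vector $\lambda$ such that $I_{\mathcal H}$ is the minimum of
$$\sum_S\lambda_S\big[K(r_S\|a_S)+K(r_S\|b_S)\big].$$
Discard the groups with $\lambda_S=0$, and let $r$ be a minimizer. Every $r_S(s)$ is positive, since otherwise some directional derivative would be $-\infty$. The first-order conditions are
$$\sum_{S:\,d_S\ne0}\lambda_S\log\frac{r_S(d_S)^2}{a_S(d_S)b_S(d_S)}\ge0\qquad\text{for all }d\in\mathcal D,\tag{6}$$
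with equality when $r(d)>0$. Multiplying by $r(d)$ and summing gives
$$I_{\mathcal H}=\sum_S\lambda_S\big(|a_S|+|b_S|-2|r_S|\big).$$

Let $x$ be obtained from $X$ by exchanging $j\le n/4$ nodes from each community. There are $j(n-2j)$ pairs that are within a community under $X$ only. Put $u_S=a_S$ for these. There are equally many that are within a community under $x$ only. Put $u_S=b_S$ for these.

Let $Y_S$ be the sum of $\log(r_S/u_S)(A^S_{vw})$ over those pairs of either kind with $A^S_{vw}\ne0$. By (6), $\sum_S\lambda_SY_S$ is at least half the score of $x$ minus half the score of $X$. Hölder's inequality, which holds under every coupling, therefore gives
$$\mathbb P(x\text{ scores at least as high as }X)\le\prod_S\big(\mathbb Ee^{Y_S}\big)^{\lambda_S}\le\exp\Big(-j(n-2j)\big(I_{\mathcal H}-o(1)\big)\frac{\log n}{n}\Big).$$
The last step uses independence of the pairs within each group.

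As in [1], we finish with a union bound over the $\binom{n/2}{j}^2$ choices of $x$. Fix a small $\eta>0$. Since $I_{\mathcal H}>2$, each $j\le\eta n$ contributes $n^{-\Omega(j)}$. The larger values of $j$ contribute at most $2^ne^{-\Omega(n\log n)}$ in total. ∎

*2) Proof of Corollary 2.* Fix $c\ne c'$. Looking at view $i$ alone shows that the inner minimum in (1) is at least $C_i(c,c')$. For the reverse inequality, put an optimizer for view $i$ on the $i$-th unit pattern, for every $i$, and put zero on all other patterns. This profile meets the support conditions, because a unit pattern with positive marginal rate lies in the largest support. ∎

*3) Proof of Corollary 3.* Let view $i$ have rates $\alpha_i$ and $\beta_i$. Each $a_S$ and $b_S$ is supported on unit patterns, so $I_S=\sum_{i\in S}I_{\{i\}}$. The vector $r$ with mass $\sqrt{\alpha_i\beta_i}$ on the $i$-th unit pattern has $r_S=\sqrt{a_Sb_S}$ for every group. Hence (2) equals $\max_SI_S$. ∎

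*4) Proof of Corollary 4.* The common support is $\{1000,1010,0100,0101\}$. For either group, $I_S=2\alpha(1-\tau)$, and the nonzero entries of $\sqrt{a_Sb_S}$ are $\alpha\tau/2$, $\alpha\tau/2$ and $\alpha$. By symmetry and convexity, a minimizer in (2) gives all four patterns the same mass $x/2$. Therefore
$$I_{\mathcal H}=2\alpha(1-\tau)+2\min_x\big[K(x\|\alpha\tau)+K(x\|\alpha)\big]=4\alpha(1-\sqrt\tau),$$
with the minimum at $x=\alpha\sqrt\tau$. Direct calculation gives $I_{[4]}=4\alpha(1-\tau)$. The strict inequalities follow from $0<\tau<1$. ∎

### B. Proof of Lemma 4

We first describe the spectrum of a sum of tensor powers of projections, uniformly in the power. The gap assertion below is equivalent to Hartz's theorem [17]. The countability assertion is what will let us pass from an $L^2$ bound to a pointwise bound.

**Lemma 5.** *Let $E_1,\dots,E_m$ be orthogonal projections on a finite-dimensional complex Hilbert space $V$. On $\mathcal F=\bigoplus_{N\ge0}V^{\otimes N}$, put $\Pi_i=\bigoplus_NE_i^{\otimes N}$ and $\mathbf T=\sum_i\Pi_i$. Then the spectrum of $\mathbf T$ is countable, and it does not meet $(0,\gamma)$ for some $\gamma>0$.*

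*Proof.* We use induction on $m$. The case $m=1$ is clear.

*Reduction.* Let $V_0$ be the intersection of the ranges of the $E_i$, and write $E_i=I\oplus E_i'$ on $V_0\oplus V_0^\perp$. Expanding tensor powers decomposes $\mathbf T$ into copies of the operators $\sum_i(E_i')^{\otimes N}$, $N\ge0$, each of which occurs. Replacing $E_i$ by $E_i'$ thus leaves the spectrum unchanged. We may assume $V_0=0$, and also $V\ne0$, since otherwise $\mathcal F$ is one-dimensional.

A product of the $E_i$ containing every index now has norm less than one. Indeed, a vector whose norm it preserves must be fixed by every factor. The corresponding product of the $\Pi_i$ is therefore compact.

*Representations.* Let $\mathfrak A$ be the unital $C^*$-algebra generated by the $\Pi_i$. Let $\mathcal R$ be the collection of its irreducible representations that vanish on its compact elements. These representations are jointly faithful modulo the compact operators. So for a self-adjoint $Y$ in $\mathfrak A$, or in a matrix algebra over $\mathfrak A$,
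$$\operatorname{spec}_{\rm ess}Y=\overline{\bigcup_{\rho\in\mathcal R}\operatorname{spec}\rho(Y)},\tag{7}$$
where $\rho$ is applied entrywise.

Every $\rho\in\mathcal R$ annihilates some $\Pi_i$. To see this, suppose that it annihilates none, and let $w$ be a word in the generators with $\rho(w)\ne0$. By irreducibility, the ranges of $\rho(uw)$, over all words $u$, span a dense subspace. So for each $i$ there is a word $u$ with $\rho(\Pi_iuw)\ne0$. Starting from the empty word and repeating this step gives a word that contains every index and has nonzero image. That word is compact, a contradiction.

*Countability.* By (7), the essential spectrum of $\mathbf T$ lies in $\bigcup_i\operatorname{spec}(\mathbf T-\Pi_i)$, which is countable by induction. All other points of the spectrum are isolated, so there are countably many of them.

*The gap.* Define $R:\mathcal F^m\to\mathcal F$ by $R\xi=\sum_i\Pi_i\xi_i$, so that $RR^*=\mathbf T$. Put
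$$G=R^*R+\operatorname{diag}(I-\Pi_1,\dots,I-\Pi_m).$$
The two terms act on complementary subspaces. Hence $G$ and $\mathbf T$ have the same spectrum outside $\{0,1\}$. Moreover,
$$\ker G=\Big\{\xi:\ \xi_l\in\operatorname{ran}\Pi_l\text{ for all }l,\ \sum_l\xi_l=0\Big\}.$$

Let $G_i$ be defined like $G$, with $\Pi_i$ replaced by zero. Then $\ker G_i\subseteq\ker G$. By induction, $G_i$ has a spectral gap above zero. The projection $Z_i$ onto $\ker G_i$ is thus a continuous function of $G_i$, so its entries lie in $\mathfrak A$. Also, $G_i+Z_i\ge\gamma_0I$ for some $\gamma_0>0$ and all $i$.

Set $Y=G+\sum_iZ_i$. If $\rho(\Pi_i)=0$, then $\rho(G)=\rho(G_i)$, and hence $\rho(Y)\ge\gamma_0I$. By (7), $Y$ has only finitely many spectral points in $[0,\gamma_0/2]$. Since $Y=G$ on the invariant subspace $(\ker G)^\perp$, the same holds for $G$, and so for $\mathbf T$. ∎

We now prove Lemma 4.

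*1) The correction term.* Let $m=|\mathcal H|$ and $V=\bigoplus_jL^2(P_j)$. Let $E_S$ act on each summand as conditional expectation given the views in $S$. Then $L^2(Q)$ is a summand of $V^{\otimes N}$ that is invariant under each $E_S^{\otimes N}$. On it, $E_S^{\otimes N}$ is conditional expectation given the views in $S$ at all $N$ coordinates.

Let $T=\sum_SE_S^{\otimes N}$ on $L^2(Q)$. By Lemma 5, its nonzero eigenvalues lie in a countable compact set $\Sigma\subseteq[\gamma,m]$ that depends on neither $N$ nor $j_1,\dots,j_N$. Also, $\|T\|_{\infty\to\infty}\le m$.

Put $g=d\nu/dQ$, and let $h$ be the orthogonal projection of $g$ onto the range of $T$. The function $h$ is real. Since $T$ is a sum of positive operators and $T(g-h)=0$,
$$E_S^{\otimes N}(g-h)=0\qquad\text{for all }S\in\mathcal H.\tag{8}$$
The hypothesis on $\nu$ gives
$$\|g\|_1\le e^{-\varepsilon N},\qquad\|Th\|_\infty=\|Tg\|_\infty\le me^{-\varepsilon N},\qquad\|h\|_2\le\frac m\gamma e^{-\varepsilon N}.\tag{9}$$

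*2) A polynomial that is very small on $\Sigma$.* Let $p_*$ be the least positive mass of $P_1,\dots,P_k$. Choose $\theta>0$ with $(1+m/\gamma)^\theta<e^{\varepsilon/2}$. Then choose $0<\delta<\gamma/m$ with $(m\delta/\gamma)^\theta\le\sqrt{p_*}$.

We use an explicit form of the classical fact that countable compact sets have capacity zero. Enumerate $\Sigma=\{x_1,x_2,\dots\}$, allowing repetitions. By compactness, the intervals $|x-x_i|<m\delta^{2^i}$ with $i\le i_0$ cover $\Sigma$ for some $i_0$. Put $B=2^{i_0}$ and
$$F(x)=\prod_{i\le i_0}(1-x/x_i)^{2^{i_0-i}}.$$
This polynomial has degree less than $B$, and $F(0)=1$. At any $x\in\Sigma$, every $|1-x/x_i|$ is at most $m/\gamma$, and for some $i$ it is at most $(m/\gamma)\delta^{2^i}$. Therefore
$$|F(x)|\le(m\delta/\gamma)^B\qquad\text{for all }x\in\Sigma.\tag{10}$$

*3) A pointwise bound on $h$.* Let $s=\lceil\theta N/B\rceil$, and write $F(x)^s=1-xH(x)$. Then
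$$h=H(T)\,Th+F(T)^sh.$$
The coefficients of $F^s$ are dominated in absolute value by those of $(1+x/\gamma)^{sB}$. By (9),
$$\|H(T)\,Th\|_\infty\le(1+m/\gamma)^{\theta N+B}e^{-\varepsilon N}.$$
Every atom of $Q$ has mass at least $p_*^N$, and $h$ lies in the range of $T$. Hence (9) and (10) give
$$\|F(T)^sh\|_\infty\le p_*^{-N/2}(m\delta/\gamma)^{\theta N}\|h\|_2\le\frac m\gamma e^{-\varepsilon N}.$$
By the choice of $\theta$, we conclude that $\|h\|_\infty\le e^{-\varepsilon N/2}$ for all large $N$.

*4) The completed measure.* For $I\subseteq[N]$, let $\mathbb E_I$ be conditional expectation under $Q$ given the coordinates in $I$. The orthogonal projection onto sums of functions of at most $\ell$ coordinates is
$$\Lambda=\sum_{|I|\le\ell}\ \sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\,\mathbb E_{I'} .$$
It commutes with every $E_S^{\otimes N}$. It also satisfies $\|\Lambda u\|_\infty\le CN^\ell\|u\|_1$, where $C$ depends only on $\ell$ and $p_*$. Define $\mu$ by
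$$\frac{d\mu}{dQ}=1+(g-h)-\Lambda(g-h).$$
By (8), $\mu^S=Q^S$ for every group, and in particular $\mu$ has total mass one. By the definition of $\Lambda$, it agrees with $Q$ on every $\ell$ coordinates. Finally, for large $N$,
$$\frac{d(\mu-\nu)}{dQ}=1-h-\Lambda(g-h)\ge1-(1+2CN^\ell)e^{-\varepsilon N/2}\ge0 .$$
This proves Lemma 4. ∎

## VIII. Conclusion

We determined how accurately communities can be recovered from multiple views when only the laws of certain groups are specified. The constant $\Delta_{\mathcal H}$ gives both the minimax misclassification exponent and the sharp threshold for exact recovery, and a polynomial-time estimator attains both. It measures how much of the gain from multiple views is forced by the specified laws.

The boundary case $\Delta_{\mathcal H}=1$ is not settled here. It would also be interesting to let the number of views grow with $n$, and to find the weak recovery threshold for overlapping groups.
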